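# Estimation Limits for Equality-Free Statistics of Quantified Markov Logic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantified Markov Logic Networks can constrain statistics such as *"the largest fraction of the population known by one person"*. It was left open whether such statistics can be estimated from a random subpopulation, as quantifier-free ones can. We answer this for every sentence without equality and constants, in the worst case over all worlds. To each such sentence we attach a number $\gamma\in[0,1]$, its *hidden influence*. If $m$ of $N$ individuals are observed and $\log N\ll m\ll N$, the least possible expected error tends to $\gamma/2$. For every accuracy other than $\gamma/2$, the required sample size is either $O(\log N)$ or $\Omega(N)$. Samples of constant size achieve every accuracy above $\gamma$, and we construct a sentence that needs $\Theta(\log N)$ individuals for every accuracy strictly between $\gamma/2$ and $\gamma$. If $\gamma=0$, evaluating the sentence on the sample has error $O(\sqrt{\log m/m})$ for every $N$.

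## 1 Introduction

Markov Logic Networks (MLNs) describe distributions over relational structures through the frequencies with which certain formulas hold. In applications, these frequencies are usually measured on a part of the population. For quantifier-free formulas this is sound: a random subpopulation of size $m$ gives expected error $O(1/\sqrt m)$, however large the population is (Kuželka et al. 2018).

Gutiérrez-Basulto, Jung and Kuželka (2018) introduced *Quantified MLNs (QMLNs)*, in which an averaging quantifier $\forall^*$ may be interleaved with $\exists$ and $\forall$, read as maximum and minimum. For instance,

$$\exists x\,\forall^* y:\mathsf{knows}(x,y) \tag{1}$$

measures the reach of the best-connected person. They showed that QMLNs are the maximum entropy models for such statistics, and left the extension of the error bounds as an open problem.

Sentence (1) shows that something can go wrong, since the sample may miss the only influencer. Other sentences that use maximization can be estimated well. So we ask, for each sentence separately, how small the error can be made and how many individuals this takes.

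**Objective and Contributions.** We consider sentences without equality and constants, with any quantifier prefix and predicates of any arity. Let $\mathrm{Err}_\alpha(m,N)$ be the least worst-case expected error in estimating the statistic of $\alpha$ from $m$ of $N$ individuals. We define a number $\gamma=\gamma(\alpha)$ and prove the following.

*(i)* If $\log N\ll m\ll N$, then $\mathrm{Err}_\alpha(m,N)\to\gamma/2$ (Theorem 3). Thus, asymptotically, observing $N^{0.99}$ individuals is no better than observing $\log^2N$.

*(ii)* As $m\to\infty$, we have $\mathrm{Err}_\alpha(m,N)\le\gamma+o(1)$ uniformly in $N$ (Theorem 8). These two theorems give the following sample sizes for fixed $\alpha$ and $\varepsilon$.

| Target error $\varepsilon$ | Individuals needed |
|---|---|
| $\varepsilon>\gamma$ | $O(1)$ |
| $\gamma/2<\varepsilon\le\gamma$ | $O(\log N)$ |
| $\varepsilon<\gamma/2$ | $\Omega(N)$ |

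*(iii)* There is a sentence with $\gamma=1/8$ that needs $\Theta(\log N)$ individuals for every $\varepsilon\in(\gamma/2,\gamma)$ (Theorem 10). So neither the logarithm in (i) nor the constant in (ii) can be improved in general.

*(iv)* We have $\gamma=0$ exactly when the largest effect of a single individual on the statistic vanishes as $N\to\infty$. In that case, evaluating $\alpha$ on the sample has error $O(\sqrt{\log m/m})$ (Theorem 11). A classical MLN formula has $\gamma=0$ only if its statistic equals a quantifier-free one (Proposition 12), whereas QMLNs offer further statistics with $\gamma=0$.

The restriction on equality is needed for the gap in the table: with equality, sample size $\Theta(\sqrt N)$ occurs (Remark 2).

**Outline of the Paper.** Section 2 fixes notation, Section 3 defines hidden influence, and Section 4 collects basic facts. Sections 5 to 8 prove (i) to (iv). Section 9 covers related work and Section 10 lists open questions.

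## 2 Background and Notation

We recall sentence statistics and then define the estimation problem. We write $[n]=\{1,\dots,n\}$.

### 2.1 Quantified Sentences

Fix a finite relational vocabulary. A *world* $\omega$ on a finite nonempty domain $\Delta$ is a set of facts $R(a_1,\dots,a_r)$ with $a_i\in\Delta$. Its restriction to $S\subseteq\Delta$ is $\omega[S]$. For a map $\pi:\Delta'\to\Delta$, the *pullback* $\pi^*\omega$ is the world on $\Delta'$ in which $R(\mathbf b)$ holds iff $R(\pi(\mathbf b))\in\omega$. A tuple in $\Delta^n$ is regarded as a map $[n]\to\Delta$.

A *quantified sentence* consists of a prefix over $\{\exists,\forall,\forall^*\}$ followed by a first-order (FOL) formula. Except in Remark 2, sentences contain neither equality nor constants. (Equality is absent from the basic syntax of Gutiérrez-Basulto et al., though their translations use it.) The *statistic* $Q_\omega(\alpha)$ is obtained by reading the FOL formula as 0 or 1, and the three quantifiers as maximum, minimum and average over $\Delta$.

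Putting the FOL formula in prenex form preserves the statistic. So we may write

$$\alpha=\mathsf Q_1x_1\dots\mathsf Q_kx_k:\psi(x_1,\dots,x_k)$$

with $\psi$ quantifier-free. The letter $k$ always denotes the length of this prefix.

We also need non-uniform averages. For a distribution $\mu$ on $\Delta$, let $f^\mu_k(\mathbf a)$ be the truth value of $\psi(\mathbf a)$. Let $f^\mu_{j-1}(\mathbf a)$ be

$$\max_{b\in\Delta}f^\mu_j(\mathbf a,b),\qquad \min_{b\in\Delta}f^\mu_j(\mathbf a,b)\qquad\text{or}\qquad\mathbb E_{b\sim\mu}f^\mu_j(\mathbf a,b)$$

according as $\mathsf Q_j$ is $\exists$, $\forall$ or $\forall^*$. Put $q(\omega,\mu)=f_0^\mu$. Maxima and minima range over all of $\Delta$, including individuals of probability zero. A nonempty set in place of $\mu$ stands for the uniform distribution on it, and $q(\omega)=q(\omega,\Delta)=Q_\omega(\alpha)$.

### 2.2 Estimation from a Subpopulation

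Let $|\Delta|=N$ and $1\le m\le N$. Let $\iota:[m]\to\Delta$ be a uniformly random injection, with image $S$. An *estimator* $\hat q$ may depend on $\alpha$, $m$ and $N$, and observes $\iota^*\omega$, which is a copy of $\omega[S]$. Define

$$\mathrm{Err}_\alpha(m,N)=\inf_{\hat q}\ \max_{\omega}\ \mathbb E\,\big|\hat q(\iota^*\omega)-Q_\omega(\alpha)\big|.$$

We impose no computational restriction on $\hat q$. By Jensen's inequality, allowing randomized estimators does not change this quantity.

## 3 Hidden Influence

A few individuals in a large population contribute almost nothing to averages, but they can still attain maxima and minima. The following definition measures how much this can matter.

**Definition 1 (Hidden Influence).** Let $\eta$ be a world on $B$. An *enlargement* of $\eta$ is a world $\omega$ on a finite domain $\Delta\supseteq B$ with $\omega[B]=\eta$. Let $q^+(\eta)$ and $q^-(\eta)$ be the supremum and the infimum of $q(\omega,B)$ over all enlargements. The *hidden influence* of $\alpha$ is

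$$\gamma=\gamma(\alpha)=\sup_\eta\big(q^+(\eta)-q^-(\eta)\big).$$

Every world is an enlargement of itself. Hence, for all $\omega$ and $B$,

$$|q(\omega,B)-q(\omega[B])|\le\gamma. \tag{2}$$

**Example 1.** For sentence (1), let $\eta$ have one individual and no facts. Its statistic is 0. Adding an outsider who knows this individual raises $q(\omega,B)$ to 1. Thus $\gamma=1$. △

**Example 2.** Write $u\approx x$ for $\forall v\,(\mathsf{knows}(u,v)\leftrightarrow\mathsf{knows}(x,v))$, and consider

$$\forall^*x\,\forall^*y\,\exists u\,\forall^*z:(u\approx x\vee u\approx y)\wedge\mathsf{knows}(u,z).$$

Here $q(\omega,B)$ is the expected larger normalized out-degree, within $B$, of two random members of $B$. It depends only on $\omega[B]$, so $\gamma=0$.

If $\mathsf{knows}$ is an equivalence relation with two classes of proportions $p$ and $1-p$, the statistic is $p^3+(1-p)^3+2p(1-p)\max(p,1-p)$. On these worlds, the average of any quantifier-free formula is a polynomial in $p$. So our statistic is not a finite linear combination of such averages. △

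## 4 Initial Observations

### 4.1 Cloning and Reweighting

Without equality, cloning an individual only changes its weight.

**Lemma 1.** *(a) If $\pi:\Delta'\to\Delta$ is surjective and maps the distribution $\mu'$ to $\mu$, then $q(\pi^*\omega,\mu')=q(\omega,\mu)$.*

*(b) If $\mu$ and $\nu$ have total variation distance $\delta$, then $|q(\omega,\mu)-q(\omega,\nu)|\le k\delta$.*

*Proof.* For (a), the identity $f_j^{\mu'}(\mathbf b)=f_j^\mu(\pi(\mathbf b))$ holds for $j=k$ because $\psi$ has no equality. It passes through maxima and minima by surjectivity, and through averages because $\pi$ maps $\mu'$ to $\mu$. For (b), all values lie in $[0,1]$, so $\|f^\mu_{j-1}-f^\nu_{j-1}\|_\infty\le\|f^\mu_j-f^\nu_j\|_\infty+\delta$. ∎

**Remark 1.** Hidden influence is not computable. Let $\varphi$ be an FOL sentence, let $U$ be a fresh unary predicate, and put $\alpha=\varphi\wedge\exists x\,U(x)$. If $\varphi$ has no finite model, then $\gamma=0$. Otherwise, take a model with $U$ empty, clone one individual and put the clone in $U$. This preserves $\varphi$ by Lemma 1(a), so $\gamma=1$. The two cases cannot be distinguished algorithmically, by Trakhtenbrot's theorem.

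### 4.2 Sampling the Averages

Restricting the averages to a sample is harmless as long as maxima and minima still range over everybody.

**Lemma 2.** *For every world $\omega$ on $N$ individuals and a uniformly random $m$-subset $S$,*

$$\mathbb E\,|q(\omega,S)-q(\omega)|\le k^{3/2}\sqrt{\ln(2N)/m}.$$

*Proof.* Put

$$D_j=\max_{\mathbf a\in\Delta^{j-1}}\big|\mathbb E_{b\in S}f_j^\Delta(\mathbf a,b)-\mathbb E_{b\in\Delta}f_j^\Delta(\mathbf a,b)\big|.$$

Then $\|f^S_{j-1}-f^\Delta_{j-1}\|_\infty\le\|f^S_j-f^\Delta_j\|_\infty+D_j$, so $|q(\omega,S)-q(\omega)|\le\sum_jD_j$.

Each difference $\xi$ inside $D_j$ satisfies $\mathbb E e^{\lambda\xi}\le e^{\lambda^2/(8m)}$ for all real $\lambda$. This is Hoeffding's (1963) bound, which also holds for sampling without replacement. By Jensen's inequality, $\mathbb ED_j\le\ln(2N^{j-1})/\lambda+\lambda/(8m)$ for $\lambda>0$. Optimizing $\lambda$ gives $\mathbb ED_j\le\sqrt{\ln(2N^{j-1})/(2m)}\le\sqrt{k\ln(2N)/m}$. ∎

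## 5 The Error of Sublinear Samples

In this section we prove matching bounds on the error.

**Overview.** A sample $\eta$ confines $q(\omega,S)$ to the interval $[q^-(\eta),q^+(\eta)]$, and we estimate by its midpoint. For the lower bound, we turn two enlargements of one world into two large populations that differ on boundedly many individuals.

**The midpoint estimator.** On observing $\eta$, output $(q^+(\eta)+q^-(\eta))/2$. The true world $\omega$ is an enlargement of $\omega[S]$, so the output is within $\gamma/2$ of $q(\omega,S)$. Lemma 2 bounds the remaining error.

**Hiding an enlargement.** Fix $\varepsilon>0$. Choose a world on some set $B$ with enlargements $\omega_0,\omega_1$, on domains $\Delta_0,\Delta_1$, such that $q(\omega_1,B)-q(\omega_0,B)\ge\gamma-2\varepsilon$. Let $t=\max(|\Delta_0|,|\Delta_1|)$ and $N\ge t$.

Define $\pi_i:[N]\to\Delta_i$ as follows. It maps $[t]$ onto $\Delta_i$. It distributes the other $N-t$ individuals over $B$ as evenly as possible, in the same way for $i=0$ and $i=1$. Put $\omega_i^N=\pi_i^*\omega_i$.

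**Correctness.** After discarding at most $2t$ individuals, $\pi_i$ distributes the rest exactly evenly over $B$. So it maps the uniform distribution to one within total variation distance $2t/N$ of the uniform distribution on $B$. Lemma 1 gives

$$q(\omega_1^N)-q(\omega_0^N)\ge\gamma-2\varepsilon-4kt/N. \tag{3}$$

The two worlds agree on all facts that avoid $[t]$. With probability at least $1-tm/N$ the sample avoids $[t]$, and any estimator then gives the same answer in both worlds. Its two expected errors therefore sum to at least $\gamma-2\varepsilon-4kt/N-tm/N$. One of them is at least $\gamma/2-\varepsilon-3ktm/N$. For $N<t$ this expression is negative, so the bound holds trivially. We have proved the following.

**Theorem 3.** *For every quantified sentence $\alpha$ without equality and constants and every $\varepsilon>0$, there is a constant $c$ such that, for all $1\le m\le N$,*

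$$\frac\gamma2-\varepsilon-c\,\frac mN\ \le\ \mathrm{Err}_\alpha(m,N)\ \le\ \frac\gamma2+k^{3/2}\sqrt{\frac{\ln(2N)}m}.$$

In particular, error above $\gamma/2$ is achieved with $O(\log N)$ individuals, and error below $\gamma/2$ requires $\Omega(N)$. For sentence (1), no sublinear sample is asymptotically better than the constant guess $1/2$. For this sentence we can also determine what linear samples achieve. Observing half of the population, for instance, still leaves error $1/3$.

**Proposition 4.** *Let $\alpha$ be sentence (1), $p=m/N$ and $v=(1-p)/(2-p)$. Then $v\le\mathrm{Err}_\alpha(m,N)\le v+\sqrt{\ln(2N)/m}$.*

*Proof.* Compare the empty world with the world whose only facts say that one person knows everybody. An estimator that answers $w$ on the empty observation has error at least $\max(|w|,(1-p)|1-w|)\ge v$ on one of them.

For the upper bound, output $v+(1-v)q(\omega[S])$. Write $q=q(\omega)$, and let $d$ be the largest normalized out-degree, measured in $\omega$, of a member of $S$. Then $0\le d\le q$ and $\mathbb Ed\ge pq$, so

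$$\mathbb E\,|v+(1-v)d-q|\le v(1-q)+(1-v)(1-p)q=v.$$

Finally, $|q(\omega[S])-d|\le D_2$, and $\mathbb ED_2\le\sqrt{\ln(2N)/(2m)}$ by the proof of Lemma 2. ∎

## 6 An Estimator for Samples of Constant Size

The upper bound of Theorem 3 is useless when $m\ll\log N$. We now give a bound that does not depend on $N$.

**Overview.** We enlarge the world until every conceivable individual is present. In such an enlargement, the value of the sentence turns out to be approximately an average over tuples of bounded length. Such an average is easy to estimate, and by (2) the true statistic is approximately within $\gamma$ of it.

**Saturated enlargements.** A *profile* over a set $T$ is a set of facts over $T\cup\{*\}$, each containing the new symbol $*$. An individual $b\notin T$ *realizes* the profile in $\omega$ if replacing $*$ by $b$ gives exactly the facts of $\omega[T\cup\{b\}]$ that contain $b$. Call $(\omega,B)$ *saturated* if every profile over every $T$ with $B\subseteq T\subseteq\Delta$ and $|T\setminus B|<k$ is realized.

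Every world on $B$ has a saturated enlargement, by the usual argument for extension axioms (Fagin 1976). Add $\ell$ individuals and decide all new facts by fair coins. For fixed $B$, there are $O(\ell^{k-1})$ choices of $T$ and a profile over $T$. The individuals outside $T$ realize a given profile independently, with a positive probability that does not depend on $\ell$. A union bound applies for large $\ell$.

**Exchangeable profiles.** Fix a finite set $P$ of labels and a countable set $I$ of indices. Consider a random pair $(X,Y)$, where $X$ is a set of facts over $P\cup I$ and $Y$ is a profile over $P\cup I$. Write $X_J,Y_J$ for the restrictions to $P\cup J$. Write $Y^e$ for the set of facts of $Y$ whose set of indices is exactly $e$.

The pair is *exchangeable* if its law is preserved by pullback along every injection $I\to I$, with $P$ and $*$ fixed. Below, a finite ordered set $e$ is identified with $[|e|]$ by the increasing bijection. The next lemma adapts the conditional independence argument of Aldous (1981).

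**Lemma 5.** *Let $(X,Y)$ be exchangeable, where $I$ is the disjoint union of $[s]$ and an infinite set $Z$. Let $V_e$, for $e\subseteq[s]$, be independent uniform variables on $[0,1]$, independent of $X$. There are measurable functions $g_0,\dots,g_s$ such that $(X,(Y^e)_{e\subseteq[s]})$ has the same law as*

$$\Big(X,\ \big(g_{|e|}(X_{Z\cup e},(V_{e'})_{e'\subseteq e})\big)_{e\subseteq[s]}\Big).$$

*Proof.* List the subsets of $[s]$ in order of nondecreasing size, and put

$$W_e=Y_{Z\cup e},\qquad G_e=\big(X,(W_{e'})_{e'\text{ before }e}\big),\qquad H_e=\big(X_{Z\cup e},(W_{e'})_{e'\subsetneq e}\big).$$

We claim that $W_e$ has the same conditional law given $G_e$ as given $H_e$.

Let $\xi$ be a real function of $Y_{Z_0\cup e}$ for some finite $Z_0\subseteq Z$. Choose an injection $\pi:I\to Z\cup e$ that fixes $Z_0\cup e$ pointwise. Let $G_e^\pi$ be $G_e$ computed from the pullback of $(X,Y)$ along $\pi$. By exchangeability, $(\xi,G_e^\pi)$ and $(\xi,G_e)$ have the same law.

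If $e'$ comes before $e$, then $\pi(Z\cup e')\subseteq Z\cup(e'\cap e)$ and $e'\cap e\subsetneq e$. Also $\pi(I)\subseteq Z\cup e$. So $G_e^\pi$ is a function of $H_e$, and

$$\|\mathbb E[\xi\mid G_e]\|_2=\|\mathbb E[\xi\mid G_e^\pi]\|_2\le\|\mathbb E[\xi\mid H_e]\|_2.$$

Since $H_e$ is a function of $G_e$, the variable $\mathbb E[\xi\mid H_e]$ is an orthogonal projection of $\mathbb E[\xi\mid G_e]$. The inequality forces the two to be equal. Such functions $\xi$ determine the conditional law, which proves the claim.

The law of $(H_e,W_e)$ depends only on $|e|$. Every conditional law on a standard Borel space can be generated measurably from a uniform variable (Kallenberg 2002, Lemma 3.22 and Theorem 6.3). So there are measurable maps $\kappa_i$ such that $\kappa_{|e|}(H_e,V)$, for an independent uniform $V$, has the conditional law of $W_e$ given $H_e$.

Starting from $X$, regenerate the $W_e$ in the listed order by $W_e=\kappa_{|e|}(H_e,V_e)$. By the claim, this preserves the joint law. By induction, the new $W_e$ is a function of $X_{Z\cup e}$ and $(V_{e'})_{e'\subseteq e}$, and this function depends only on $|e|$. Reading $Y^e$ off $W_e$ gives $g_{|e|}$. ∎

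**Eliminating the quantifiers.** We consider functions of a pair $(\omega,B)$ and a tuple $\mathbf a\in\Delta^j$, and suppress $(\omega,B)$ in the notation. Such a function is *local* if it has the form

$$A(\mathbf a)=\mathbb E_{\mathbf y\in B^s}\ h\big((\mathbf a,\mathbf y)^*\omega\big),$$

where $s$ is fixed and $h$ is a fixed $[0,1]$-valued function. We allow $h$ to depend also on which entries of $\mathbf a$ are equal.

A function $F$ is *nearly local* if, for every $\varepsilon>0$, there are a local $A$ and a number $n$ such that $|F(\mathbf a)-A(\mathbf a)|\le\varepsilon$ for all saturated $(\omega,B)$ with $|B|\ge n$ and all $\mathbf a$.

The next lemma is a version, for relational structures with parameters, of the nondeterministic testing theorems of Lovász and Vesztergombi (2013) and Karpinski and Markó (2015). We prove it in the form we need.

**Lemma 6.** *If $A(\mathbf a,b)$ is local and $\mathbf a$ has length less than $k$, then $M(\mathbf a)=\max_{b\notin\mathbf a}A(\mathbf a,b)$ is nearly local.*

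*Proof.* We may treat each equality pattern of $\mathbf a$ separately and delete repetitions. So assume that the entries of $\mathbf a$ are distinct, and label them by $P$. The function $h$ defining $A$ then takes a world on $P\cup[s]$ together with a profile over that set. We may assume that $h$ is invariant under permutations of $[s]$, since symmetrizing $h$ does not change $A$.

*Step 1: a local upper bound.* For $n\ge s$, let $X^{(n)}=(\mathbf a,\mathbf y)^*\omega$ with $\mathbf y$ uniform in $B^n$. Consider the profiles over $P\cup[n]$ that maximize the average of $h$ over all $s$-subsets of $[n]$. Let $Y^{(n)}$ be a uniformly random one of them, and let $A_n(\mathbf a)$ be the expected maximum. Then $A_n$ is local. Moreover $A_n\ge M$, because every $b\notin\mathbf a$ supplies by pullback a profile whose expected average is $A(\mathbf a,b)$.

It suffices to show that for every $\varepsilon>0$ there is an $n$ such that $A_n\le M+\varepsilon$ on all saturated pairs with $|B|\ge n$. Suppose this fails for some $\varepsilon$. For each $n$ choose a counterexample $(\omega_n,B_n,\mathbf a_n)$, and from now on let $X^{(n)},Y^{(n)},A_n,M_n$ refer to it.

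*Step 2: a limit.* The law of $(X^{(n)},Y^{(n)})$ is invariant under permutations of $[n]$. Pass to a subsequence along which the laws of all finite restrictions converge. By Kolmogorov's extension theorem, the limits define an exchangeable pair $(X,Y)$ on a countably infinite index set, which we write as $Z\cup[s]$. We have

$$\lambda:=\mathbb E\,h(X_{[s]},Y_{[s]})=\lim A_n\ \ge\ \limsup M_n+\varepsilon. \tag{4}$$

*Step 3: a finite rule.* Take the functions $g_i$ of Lemma 5. They have finite ranges. By martingale convergence, there are a finite $Z_0\subseteq Z$ and measurable functions $g_i'$ that use only $X_{Z_0\cup[i]}$ and the uniform variables, such that $g_i'\ne g_i$ has probability at most $\varepsilon/2^{s+1}$. Let $Y'$ be the profile over $P\cup[s]$ generated by the $g_i'$. A union bound over $e\subseteq[s]$ gives

$$\lambda':=\mathbb E\,h(X_{[s]},Y')\ge\lambda-\varepsilon/2.$$

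After integrating out the uniform variables, $\lambda'$ is a linear function of the law of the finite object $X_{Z_0\cup[s]}$. Let $\lambda'_n$ be the same expression when this object is instead sampled from $(\omega_n,B_n,\mathbf a_n)$ by independent draws. Then $\lambda'_n\to\lambda'$.

*Step 4: applying the rule.* Let $C=B_n\setminus\mathbf a_n$. Choose independently:

- a uniform tuple $\mathbf z\in B_n^{Z_0}$;
- a uniform linear order on $C$;
- uniform variables $V_e$ for all $e\subseteq C$ with $|e|\le s$.

We define a profile over $B_n\cup\mathbf a_n$. For each such $e$, listed in increasing order, consider the facts containing $*$ whose set of entries from $C$ is exactly $e$. Decide them by applying $g'_{|e|}$ to $(\mathbf a_n,\mathbf z,e)^*\omega_n$ and $(V_{e'})_{e'\subseteq e}$. Omit all other facts. By saturation, some $b\notin B_n\cup\mathbf a_n$ realizes this profile.

A uniform $\mathbf y\in B_n^s$ consists of distinct members of $C$, except with probability at most $s(s+k)/n$. Condition on this event and sort $\mathbf y$ by the random order. Sorting does not change the value of $h$. The sorted tuple is again a uniform injective tuple from $C$, independent of $\mathbf z$ and the $V_e$. On it, the facts involving $b$ are exactly those generated by the $g'_i$. Hence

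$$M_n\ge\mathbb E\,A(\mathbf a_n,b)\ge\lambda'_n-s(s+k)/n.$$

Thus $\liminf M_n\ge\lambda-\varepsilon/2$, contradicting (4). ∎

**Lemma 7.** *The function $q(\omega,B)$ is nearly local.*

*Proof.* First, a maximum of $r$ nearly local functions is nearly local. It suffices to check this for local functions. Estimate each by the mean of $\ell$ independent evaluations of its $h$, and take the expected maximum of these means. The result is local and within $r/\sqrt\ell$ of the true maximum.

We show by downward induction that each $f_j^B$ is nearly local. The function $f_k^B$ is local. No quantifier increases uniform distances, so it suffices to apply one quantifier to a local function $A(\mathbf a,b)$, where $\mathbf a=(a_1,\dots,a_j)$ and $j<k$.

- For $\forall^*$, treat $b$ as one more sampled individual and use the equality pattern in which $b\notin\mathbf a$. This gives a local function, with error at most $k/|B|$.
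- For $\exists$, the result is the maximum of the local functions $A(\mathbf a,a_i)$ and the function $M$ of Lemma 6.
- For $\forall$, apply the previous case to $1-A$. ∎

**Correctness.** Given $\varepsilon>0$, take $A,h,s,n$ from Lemma 7. Here $A$ depends only on $\omega[B]$, so we regard it as a function of that world.

Let $\eta$ be any world. Replace each individual by $n$ clones, obtaining a world $\eta'$ on a set $B$. Then $q(\eta')=q(\eta)$ and $A(\eta')=A(\eta)$. For a saturated enlargement $\omega$ of $\eta'$, inequality (2) and Lemma 7 give

$$|q(\eta)-A(\eta)|\le|q(\eta')-q(\omega,B)|+|q(\omega,B)-A(\eta')|\le\gamma+\varepsilon.$$

It remains to estimate $A(\eta)$. The estimator can simulate $m$ independent draws from the population: it draws $m$ independent numbers from $[N]$ and lets the $i$-th distinct number stand for the $i$-th observed individual. For $m\ge s$, averaging $h$ over $\lfloor m/s\rfloor$ disjoint blocks of these draws estimates $A(\eta)$ with expected error at most $\lfloor m/s\rfloor^{-1/2}$. Since $\varepsilon$ was arbitrary, we obtain the following.

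**Theorem 8.** *For every quantified sentence $\alpha$ without equality and constants,*

$$\limsup_{m\to\infty}\ \sup_{N\ge m}\ \mathrm{Err}_\alpha(m,N)\le\gamma.$$

## 7 A Sentence That Needs Logarithmic Samples

Theorems 3 and 8 leave a factor of two open for small samples. For sentence (1), the constant guess already achieves $\gamma/2$. We now construct a sentence at the other extreme.

**Overview.** The sentence moves an easily estimated quantity up or down according to one bit. Linear algebra shows that outsiders can switch this movement off but cannot reverse it, which keeps $\gamma$ small. A sample of size well below $\log_2N$ reveals almost nothing about the bit.

**The sentence.** We use a binary predicate $L$ and a unary predicate $U$, and write $\oplus$ for exclusive or. Let $\chi$ be the conjunction of

$$\exists x\,U(x),\qquad\forall x\forall y\,\big(L(x,y)\leftrightarrow L(y,x)\big),$$

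$$\forall x\forall x'\exists x''\forall y\,\big(L(x'',y)\leftrightarrow(L(x,y)\oplus L(x',y))\big).$$

Viewing $L$ as a matrix over $\mathbb F_2$, the last two conjuncts say that it is symmetric and that its rows form a vector space. Define

$$\begin{aligned}
\chi_1&=\chi\wedge\exists u\,\big(U(u)\wedge\forall y\,(U(y)\leftrightarrow L(u,y))\big),\\
\chi_0&=\chi\wedge\exists u\,\big(\neg U(u)\wedge\forall y\,(U(y)\leftrightarrow L(u,y))\big),\\
\tau(x,y,y')&=\big(\forall v\,\neg L(x,v)\big)\vee\big(L(x,y)\oplus L(x,y')\big).
\end{aligned}$$

The sentences $\chi_0$ and $\chi_1$ exclude each other: if the rows of $u$ and $u'$ both equal $U$, then $U(u)=L(u',u)=L(u,u')=U(u')$. Our sentence is

$$\begin{aligned}
\alpha=\forall x\,\exists x'\,\forall^*y\,\forall^*y'\,\forall^*z\,\forall^*z':\ &\big(U(z)\vee(\chi_1\wedge U(z')\wedge\tau(x,y,y'))\big)\\
&\wedge\neg\big(\chi_0\wedge\neg U(z')\wedge\tau(x',y,y')\big).
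\end{aligned}$$

Let $p$ be the fraction of $B$ that lies in $U$, and let $\beta=\min_{x\in\Delta}\Pr_{y,y'\in B}[\tau(x,y,y')]$. Evaluating the prefix gives

$$q(\omega,B)=\begin{cases}p+p(1-p)\beta&\text{if }\omega\models\chi_1,\\ p-p(1-p)\beta&\text{if }\omega\models\chi_0,\\ p&\text{otherwise.}\end{cases} \tag{5}$$

A nonzero row with density $r$ on $B$ satisfies $\tau$ with probability $2r(1-r)$. In the first two cases there is a nonzero row, so $\beta\le1/2$. Hence $|q(\omega,B)-p|\le1/8$ always.

**Lemma 9.** *This sentence has $\gamma\le1/8$.*

*Proof.* Fix a world $\eta$ on $B$, which determines $p$. It suffices to show that $\eta$ cannot have one enlargement with value above $p$ and another with value below $p$.

Consider an enlargement that satisfies $\chi_i$, with witness $u$, and has $\beta>0$. Let $W$ be its space of rows. Every nonzero row is nonzero on $B$, so restriction to $B$ is injective on $W$. The columns indexed by $B$ therefore have rank $\dim W$. By symmetry, the rows indexed by $B$ span $W$. In particular, $U$ is the sum of the rows indexed by some $T_i\subseteq B$. Evaluating this sum on $B$ and at $u$, and using $L(a,u)=U(a)$, we get

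$$U(b)=\sum_{a\in T_i}L(a,b)\quad(b\in B),\qquad\qquad i=\sum_{a\in T_i}U(a)$$

over $\mathbb F_2$. These equations mention only facts of $\eta$. If they held for both $i=0$ and $i=1$, then

$$0=\sum_{a\in T_0}U(a)=\sum_{a\in T_0}\sum_{b\in T_1}L(a,b)=\sum_{b\in T_1}U(b)=1,$$

a contradiction. ∎

**Hiding the bit.** For $u\in\mathbb F_2^d$, let $\omega_u$ be the world on $\mathbb F_2^d$ with $L(x,y)=\langle x,y\rangle$ and $U(x)=\langle u,x\rangle$. If $u\ne0$, it satisfies $\chi_i$ for $i=\langle u,u\rangle=\langle u,\mathbf 1\rangle$, where $\mathbf 1$ is the all-ones vector. Nonzero linear forms are balanced, so $p=\beta=1/2$. By (5), $q(\omega_u)$ is $5/8$ if $i=1$ and $3/8$ if $i=0$.

Suppose $2^m\le N$ and put $d=\lfloor(m+\log_2N)/2\rfloor$. Fix a surjection $\pi:[N]\to\mathbb F_2^d$ whose fibres differ in size by at most one. Let the population be $\pi^*\omega_u$, with $u$ uniformly random. By Lemma 1, its statistic is $q(\omega_u)+O(2^d/N)$.

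Let $x_1,\dots,x_m$ be the images under $\pi$ of the sampled individuals. Each fibre has size at most $2N/2^d$, and $m\le N/2$. So, given the other sampled individuals, $x_j$ takes any particular value with probability at most $4/2^d$. A union bound over the nonempty subsets of $[m]$ shows that $\mathbf 1$ lies in the span of the $x_j$ with probability at most $2^{m+2-d}$.

Fix $x_1,\dots,x_m$ whose span avoids $\mathbf 1$. The observation is determined by the bits $\langle u,x_j\rangle$, and $\langle u,\mathbf 1\rangle$ is a fair bit independent of them. Any answer therefore has expected distance at least $1/8$ from the corresponding value, $3/8$ or $5/8$. Allowing also for the event $u=0$, we obtain

$$\mathrm{Err}_\alpha(m,N)\ge\tfrac18-O\big(2^{m-d}+2^d/N\big)=\tfrac18-O\big(\sqrt{2^m/N}\big).$$

Theorem 8 now forces $\gamma\ge1/8$. Together with Lemma 9 and Theorem 3, this proves the following.

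**Theorem 10.** *There is a quantified sentence $\alpha$ without equality and constants, over one unary and one binary predicate, with $\gamma=1/8$ and*

$$\mathrm{Err}_\alpha(m,N)\ge\gamma-O\big(\sqrt{2^m/N}\big).$$

*For every $\varepsilon\in(\gamma/2,\gamma)$, the least $m$ with $\mathrm{Err}_\alpha(m,N)\le\varepsilon$ lies between $\log_2N-O(1)$ and $O(\log N)$.*

**Remark 2.** With equality, intermediate sample sizes occur. In $\alpha$, replace $\tau$ by *true*, replace $\chi_1$ by "$L$ is the identity", and replace $\chi_0$ by "$L$ is an equivalence relation whose classes have size two". Then (5) holds with $\beta=1$.

Let $N$ be even. Take a world of each kind, with the same set $U$ of size $N/2$. Their statistics are $3/4$ and $1/4$, and their samples agree unless a whole class is drawn. Hence the error is at least $(1-m^2/N)/4$.

Conversely, let $\hat p$ be the fraction of the sample in $U$. Output $\hat p-\hat p(1-\hat p)/2$ if two distinct sampled individuals are related by $L$, and $\hat p+\hat p(1-\hat p)/2$ otherwise. The sign is always right under $\chi_1$. Under $\chi_0$ it is wrong with probability at most $e^{-m(m-1)/(2N)}$. In all other worlds either sign costs at most $1/8$. So the error is at most $1/8+o(1)$ as $m/\sqrt N\to\infty$. Error $1/5$ thus takes $\Theta(\sqrt N)$ individuals for even $N$.

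## 8 On Sentences without Hidden Influence

We return to the question of which sentences admit an error bound like the quantifier-free one.

**Theorem 11.** *Let $\alpha$ be a quantified sentence without equality and constants.*

*(a) If $\gamma=0$, then for every world $\omega$ on $N$ individuals and a uniformly random $m$-subset $S$,*

$$\mathbb E\,\big|Q_{\omega[S]}(\alpha)-Q_\omega(\alpha)\big|\le8k^{3/2}\sqrt{\ln(2m)/m}.$$

*Moreover, changing only facts that involve one given individual changes the statistic by at most $2k/N$.*

*(b) If $\gamma>0$, there is $\delta>0$ such that the following holds for all large $N$. We have $\mathrm{Err}_\alpha(m,N)\ge\gamma/4$ whenever $m\le\delta N$. Moreover, in some world on $N$ individuals, changing only facts that involve one individual changes the statistic by at least $\delta$.*

*Proof.* (a) Take a uniformly random chain $S=S_0\subset\dots\subset S_r=\Delta$ with $|S_i|=\min(2^im,N)$. By (2), $q(\omega[S_i])=q(\omega[S_{i+1}],S_i)$. Given $S_{i+1}$, the set $S_i$ is a uniform subset of size $2^im$. Lemma 2, applied to $\omega[S_{i+1}]$, gives

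$$\mathbb E\,\big|q(\omega[S_i])-q(\omega[S_{i+1}])\big|\le k^{3/2}\sqrt{\frac{\ln(2^{i+2}m)}{2^im}}\le k^{3/2}\sqrt{\frac{i+2}{2^i}}\sqrt{\frac{\ln(2m)}m}.$$

Sum over $i$ and use $\sum_{i\ge0}\sqrt{(i+2)/2^i}<8$.

For the second assertion we may assume $N\ge2$. Let $B$ omit the given individual. By Lemma 1(b) and (2), the statistic is within $k/N$ of $q(\omega[B])$ both before and after the change.

(b) The first assertion is Theorem 3 with $\varepsilon=\gamma/8$. For the second, take the worlds $\omega_0^N,\omega_1^N$ of Section 5 for this $\varepsilon$. Pass from one to the other in $t$ steps, where step $i$ copies from $\omega_1^N$ the truth values of all facts involving individual $i$. By (3), for large $N$ some step changes the statistic by at least $\gamma/(2t)$. ∎

Classical MLN formulas correspond to sentences in which all $\forall^*$ come first. For these, case (a) contains nothing beyond quantifier-free statistics.

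**Proposition 12.** *Let $\alpha=\forall^*x_1\dots\forall^*x_j:\varphi$, where $\varphi$ is an FOL formula without equality and constants. If $\gamma=0$, there is a quantifier-free $\varphi_0$ such that $\alpha_0=\forall^*x_1\dots\forall^*x_j:\varphi_0$ has the same statistic as $\alpha$ in every world.*

*Proof.* In a saturated pair, every profile over any set of fewer than $k$ individuals is realized. By induction on the prenex form of $\varphi$, the truth of $\varphi(\mathbf a)$ therefore depends only on $\mathbf a^*\omega$ and the equality pattern of $\mathbf a$, by a rule common to all saturated pairs. Let the equality-free formula $\varphi_0$, possibly a truth constant, express this rule for tuples with distinct entries.

Let $\eta$ be a world on $B$ and $\omega$ a saturated enlargement of it. By (2), $Q_\eta(\alpha)=q(\omega,B)$. This differs from $Q_\eta(\alpha_0)$ by at most $j^2/|B|$, which bounds the probability of a repeated entry. Cloning all individuals equally often preserves both statistics and makes $|B|$ arbitrarily large. So the two are equal. ∎

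Example 2 shows that this conclusion fails for general quantified sentences. Placing $\forall^*$ inside classical quantifiers thus yields new statistics that can still be estimated at nearly the quantifier-free rate.

## 9 Related Work

The closest result is the error bound of Kuželka et al. (2018) for statistics that average over tuples or fragments of bounded size. Our sampling model is theirs, and cloning is a non-uniform version of their expansions. We know of no earlier answer to the question of Gutiérrez-Basulto et al. (2018) about general sentence statistics. Logics with averaging and maximization have also been studied on random graphs, where convergence laws hold (Adam-Day, Benedikt and Larrauri 2025; Benedikt and Zhukovskii 2026). The first of these papers eliminates aggregation under extension axioms, much as Lemma 7 does. In our setting the averaged part of the world is arbitrary.

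Borgs et al. (2008) characterize the graph parameters that can be estimated to every accuracy from bounded samples. Their conditions are continuity in the cut distance, convergence under cloning, and insensitivity to an added isolated vertex. Theorem 11 shows that, for our statistics, insensitivity to one arbitrary individual is enough and yields an explicit rate. The testing of FOL properties (Alon et al. 2000) is a different task, because it tolerates changes to a small fraction of all facts. For general graph properties, testing complexities form a rich hierarchy (Goldreich et al. 2012), in contrast with the gap in Theorem 3.

Several of our tools are borrowed. Hiding a small but influential part of a population goes back to Bahadur and Savage (1956). The interval $[q^-,q^+]$ resembles an identification region in the sense of Manski (2003), and vertices of negligible weight also matter in distribution-free graph testing (Gishboliner and Shapira 2019). Lemmas 5 and 6 adapt the work cited next to them, and deciding facts by reference to a few random individuals follows Austin and Tao (2010). The independence argument in Section 7 is the standard one for linear secret sharing (Karchmer and Wigderson 1993).

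## 10 Discussion and Future Work

For sentences without equality and constants, one number determines the asymptotic worst-case error of all samples between logarithmic and linear size. It also determines, within a factor of two, the error of smaller samples whose size tends to infinity. The guarantee for quantifier-free statistics extends, up to a factor $O(\sqrt{\log m})$, exactly to the sentences for which this number is zero.

Several questions remain. We do not know whether the factor $\sqrt{\log m}$ in Theorem 11 is necessary. Our proof of Theorem 8 uses compactness and gives no rate. For sentences with equality, Remark 2 shows that the gap fails at a fixed accuracy, but we do not know whether estimability to every accuracy from sublinear samples implies estimability from bounded ones. Finally, our lower bounds range over all worlds, and it would be useful to know which hard constraints on the population remove them.
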